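\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\re}{Re}

\title{Deciding the Shapiro--Diananda Cyclic Inequality\\ Outside Eleven Small Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We decide whether the inequality
\(\sum_{i=1}^n x_i/(x_{i+1}+\cdots+x_{i+k})\ge n/k\) holds for all positive
\(x\), for every pair \((n,k)\) with \(3\le k<n\) other than eleven explicit
coprime pairs with \(n\le25\) and \(k\le8\). Outside these eleven, it holds
exactly when \(n\in\{k+1,k+2,2k,2k+1,2k+2\}\) or \((n,k)\) is one of nine
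sporadic pairs. The five families and four of the sporadic pairs satisfy
Diananda's criterion of 1959. The other five, namely \((9,3)\), \((12,3)\),
\((12,4)\), \((15,5)\) and \((15,10)\), are proved by a variational argument
that also applies on the boundary of the orthant. In particular, for \(n=qk\)
the inequality holds if and only if \(1/q+1/(k+1)\ge1/2\). The proofs use no
machine computation.
\end{abstract}

\section{Setup}
\label{sec:setup}

We begin with the notation and the history of the problem, and then give the
classification and the plan of its proof.

\subsection{Convention}

Let \(1\le k<n\), and read all indices modulo \(n\). Put
\[
(Dx)_i=x_{i+1}+\cdots+x_{i+k},\qquad s=Dx,\qquad
S_{n,k}(x)=\sum_{i=1}^n\frac{x_i}{s_i}.
\]
We call the pair \((n,k)\) \emph{valid} if the Shapiro--Diananda inequality
\begin{equation}\label{eq:main}
S_{n,k}(x)\ge\frac nk
\end{equation}
holds for all \(x\in\R_{>0}^n\), and \emph{invalid} otherwise. A vector is
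\emph{admissible} if all \(x_i\ge0\) and all \(s_i>0\). By continuity, a valid
pair satisfies \eqref{eq:main} at every admissible vector. The imaginary unit
is written \(\ii\).

\subsection{Related Work}

The case \(k=1\) is the AM-GM inequality. For denominators with two terms, the
two standard cyclic inequalities are now classified. Shapiro's inequality
\cite{Shapiro} is the case \(k=2\) of \eqref{eq:main}. It holds exactly for
even \(n\le12\) and odd \(n\le23\); see \cite{Troesch,BushellMcLeod}. Vasc's
inequality \(\sum_i(x_i-x_{i+1})/(x_{i+1}+x_{i+2})\ge0\) had been reduced to
\(n=9\) and \(n=11\) by propagating two counterexamples from \(n\) to \(n+2\).
Guo, Qiu, Cao and Feng \cite{GQCF} proved the case \(n=9\) with a finite
certificate, and certificates for \(n=11\) followed in \cite{XuYu,GQCFG}.

We take up the classification problem for \eqref{eq:main} with denominators of
arbitrary length. Propagation in \(n\) does not by itself make this a finite
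problem, because each \(k\) and each residue of \(n\) modulo \(k\) needs a
counterexample of its own.

The problem goes back to Diananda \cite{Diananda59,Diananda61}, who gave a
trigonometric sufficient condition. It covers
\(n\in\{k+1,k+2,2k,2k+1,2k+2\}\) and a few further pairs. We recall it in
Lemma~\ref{lem:diananda} and claim no novelty for these cases. Sadov
\cite{Sadov} bounded \(\inf_{n,x}(k/n)S_{n,k}(x)\) from both sides. Sheremet
\cite{Sheremet} studied the Hessian at the constant vector through its Fourier
modes and found, for example, that \((11,3)\) is invalid.
Lemma~\ref{lem:mode} is a form of this test.

Two further ideas come from work on \(k=2\). Searcy and Troesch
\cite{SearcyTroesch} derived the failure for even \(n\ge14\) from an eigenvalue
problem, and Section~\ref{subsec:comb} does the analogous analysis for longer
denominators. Nowosad \cite{Nowosad} restricted the local minima of such sums
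in the open orthant by comparing second variations at two critical points; see
also Yamagami \cite{Yamagami}. Lemma~\ref{lem:fullclass} adapts his idea. It
takes a sparse vector as the second critical point, so that the comparison
remains available on most faces of the orthant.

We know of no earlier proof of \eqref{eq:main} for a pair with \(k\ge3\) that
fails Diananda's condition. Table~\ref{tab:status} shows the resulting state
of the problem.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
\(k\) & Valid by Diananda's criterion & Proved here & Undecided\\
\midrule
3 & & \(\mathbf{9},\ \mathbf{12}\) & \(10,\ 13,\ 16,\ 19\)\\
4 & & \(\mathbf{12}\) & \(13,\ 17\)\\
5 & \(8\) & \(\mathbf{15}\) & \(16\)\\
6 & \(9\) & & \(19\)\\
7 & & & \(11,\ 22\)\\
8 & \(12\) & & \(25\)\\
9 & \(12\) & & \\
10 & & \(\mathbf{15}\) & \\
\(\ge11\) & & & \\
\bottomrule
\end{tabular}
\caption{Status of the lengths \(n>k\) outside the valid families
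\(k+1\), \(k+2\), \(2k\), \(2k+1\), \(2k+2\). Every such length that is not
listed is invalid by Theorem~\ref{thm:main}.}
\label{tab:status}
\end{table}

\subsection{Statement}

Let \(\mathcal E\) consist of the eleven pairs
\begin{gather*}
(10,3),\ (13,3),\ (16,3),\ (19,3),\ (13,4),\ (17,4),\\
(16,5),\ (19,6),\ (11,7),\ (22,7),\ (25,8).
\end{gather*}

\begin{theorem}\label{thm:main}
Let \(3\le k<n\) and \((n,k)\notin\mathcal E\). Then \((n,k)\) is valid if and
only if one of the following holds:
\begin{enumerate}
\item \(n\in\{k+1,\,k+2,\,2k,\,2k+1,\,2k+2\}\);
\item \((n,k)\in\{(8,5),\,(9,6),\,(12,8),\,(12,9)\}\);
\item \((n,k)\in\{(9,3),\,(12,3),\,(12,4),\,(15,5),\,(15,10)\}\).
\end{enumerate}
\end{theorem}

The classification is therefore complete whenever \(k\ge9\), or \(n\ge26\), or
\(\gcd(n,k)>1\). Together with the known case \(k=2\), it gives the following.

\begin{corollary}\label{cor:platonic}
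For integers \(q,k\ge2\), the pair \((qk,k)\) is valid if and only if
\[
\frac1q+\frac1{k+1}\ge\frac12.
\]
\end{corollary}

For \(q\ge3\), this condition says that \(\{q,k+1\}\) is the Schl\"afli symbol
of a Platonic solid or of a regular tiling of the Euclidean plane.

\subsection{Proof Strategy}

Put \(g=\gcd(n,k)\). Equality holds in \eqref{eq:main} at every admissible
vector of period \(g\). We work at two such vectors. One is the constant
vector. The other is the \emph{comb}, which is supported on a single residue
class modulo \(g\).

\textbf{Proof sketch.}
A counterexample for \((n,k)\) gives one for \((n+k,k)\), so it suffices to
find an early failure in each residue class of \(n\) modulo \(k\). In most
classes, division with remainder produces a Fourier mode that lowers
\(S_{n,k}\) at the constant vector. The pairs \((qk,k)\) and \((3g,2g)\) are
treated at the comb, where we determine exactly when the second variation is
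semidefinite. In the semidefinite cases we take a global minimizer. If its
support contains a comb, we move it toward that comb. The resulting second and
third variations are the negatives of variations at the comb, and this forces
the minimum to be \(n/k\). Otherwise the first-order conditions leave five
patterns of zeros, which we handle by AM-GM and Cauchy--Schwarz.

\section{Reductions}
\label{sec:reductions}

This section supplies all the counterexamples. It also provides the tools that
reduce the positive part of Theorem~\ref{thm:main} to the three pairs
\((12,3)\), \((15,5)\) and \((15,10)\).

\subsection{Propagation}

The following constructions are standard.

\begin{lemma}[Propagation]\label{lem:prop}
Suppose that \((n,k)\) is invalid. Then \((n+k,k)\) and \((2n,k)\) are invalid.
If \(n=ag\) and \(k=bg\) with positive integers \(a,b,g\), then
\((a(g+1),b(g+1))\) is invalid.
\end{lemma}

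\begin{proof}
Let \(x\) be a counterexample. In the vector
\((x_1,\ldots,x_n,x_1,\ldots,x_k)\), the first \(n\) summands are those of
\(x\). The last \(k\) summands have the common denominator \(x_1+\cdots+x_k\)
and add up to \(1\). Writing \(x\) twice doubles the sum. Finally, insert a
zero after every \(g\)th entry of \(x\). Any \(b(g+1)\) consecutive positions
then contain exactly \(bg\) of the old entries, so the new vector is admissible
and has the same sum.
\end{proof}

\subsection{Fourier Modes at the Constant Vector}

The circulant matrix \(D\) has the eigenvalue \(k\) on constant vectors. Its
other eigenvalues are the numbers
\[
d_m=\sum_{l=1}^k e^{2\pi\ii lm/n}\qquad(1\le m\le n/2)
\]
and their conjugates. Given \(m\), define integers \(j\) and \(h\) by
\[
j\equiv km\pmod n,\qquad 0\le j<n,\qquad h=n-2m-2j,
\]
and put \(\alpha=\pi m/n\) and \(\beta=\pi j/n\). Summing the geometric series
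gives
\begin{equation}\label{eq:eigen}
d_m=e^{\ii(\alpha+\beta)}\frac{\sin\beta}{\sin\alpha}.
\end{equation}
Hence \(\re d_m>0\) if and only if \(j>0\) and \(h>0\).

\begin{lemma}[Diananda's criterion]\label{lem:diananda}
If \(\re d_m\le0\) for \(1\le m\le n/2\), then \((n,k)\) is valid. This applies
to all pairs in items 1 and 2 of Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
The hypothesis gives \(\sum_i x_is_i\le(k/n)(\sum_i x_i)^2\). By
Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
S_{n,k}(x)\ge\frac{(\sum_i x_i)^2}{\sum_i x_is_i},
\end{equation}
and \eqref{eq:main} follows.

We have \(d_m=-1\) for \(n=k+1\), and \(d_m=-1-e^{-2\ii\alpha}\) for \(n=k+2\).
For \(n\in\{2k,2k+1,2k+2\}\), the number \(\sin((2k+1)\alpha)\) is \(0\) or
\(\pm\sin\alpha\), so
\(2\re d_m=\sin((2k+1)\alpha)/\sin\alpha-1\le0\). For the four pairs in item 2,
the only \((m,j)\) with \(0<m,j<n/2\) are, respectively, \((2,2)\); \((2,3)\);
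\((2,4)\) and \((5,4)\); and \((3,3)\). Each has \(h\le0\).
\end{proof}

\begin{lemma}[Unstable mode]\label{lem:mode}
Suppose that \(j>0\) and \(h>0\) for some \(m\). Then \((n,k)\) is invalid if
\begin{equation}\label{eq:exacttest}
k\sin\alpha\,\sin\frac{\pi h}{2n}>\sin\beta,
\end{equation}
and in particular if
\begin{equation}\label{eq:test}
k\sin\alpha>\max\{1,\,2j/h\}.
\end{equation}
\end{lemma}

\begin{proof}
Let \(\xi_i=\cos(2\pi im/n)\). Since \(m<n/2\), Taylor expansion gives
\[
S_{n,k}(\mathbf 1+\varepsilon\xi)
=\frac nk+\frac{n\varepsilon^2}{2k^3}\bigl(|d_m|^2-k\re d_m\bigr)
+O(\varepsilon^3).
\]
Put \(\gamma=\pi h/(2n)=\pi/2-\alpha-\beta\). By \eqref{eq:eigen}, the
coefficient of \(\varepsilon^2\) is negative exactly when \eqref{eq:exacttest}
holds. The sine is increasing and concave on \([0,\pi/2]\), so
\(\sin\beta/\sin\gamma\le\max\{1,\beta/\gamma\}\). As \(\beta/\gamma=2j/h\),
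condition \eqref{eq:test} implies \eqref{eq:exacttest}.
\end{proof}

To check \eqref{eq:test}, we use the chord bounds
\begin{equation}\label{eq:chord}
\sin\alpha\ge\frac{2m}n\quad\Bigl(m\le\frac n2\Bigr),\qquad
\sin\alpha\ge\frac{2\sqrt2\,m}n\quad\Bigl(m\le\frac n4\Bigr),\qquad
\sin\alpha\ge\frac{3m}n\quad\Bigl(m\le\frac n6\Bigr).
\end{equation}

\begin{lemma}[Lengths below \(2k\)]\label{lem:short}
Let \(k+3\le n\le2k-1\). Then \((n,k)\) is invalid unless it is one of
\((8,5)\), \((9,6)\), \((12,9)\), \((11,7)\), or has the form \((3r,2r)\) with
\(r\ge4\).
\end{lemma}

\begin{proof}
Put \(r=n-k\), so that \(3\le r<n/2\). Write \(n=rm+j\) with \(1\le j\le r\).
Then \(m\ge2\) and \(km\equiv-rm\equiv j\pmod n\), and
\[
h=(r-2)m-j.
\]

Let \(r=3\). If \(m\le j\), then \(n\in\{8,9,12\}\), and we obtain the first
three listed pairs. If \(m>j\), then \(h\ge1\), \(\alpha>\pi/4\) and
\(k=3m+j-3\ge4j\). Thus \(k\sin\alpha>2j\), and \eqref{eq:test} holds.

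Let \(r\ge4\). Then \(m<n/4\), so \(k\sin\alpha\ge2\sqrt2\,mk/n\). There are
four cases.
\begin{itemize}
\item If \(m\ge3\), then \(k>2n/3\) and \(h\ge2r-6\ge r/2\). Hence
\(k\sin\alpha>4\sqrt2\) and \(2j/h\le4\), and \eqref{eq:test} holds.
\item If \(m=2\) and \(j\le r-2\), then \(h\ge j\) and \(k\sin\alpha>2\sqrt2\),
and \eqref{eq:test} holds.
\item If \(m=2\) and \(j=r-1\), then \((n,k)=(3r-1,2r-1)\) and \(h=r-3\). For
\(r\ge6\) we have
\(k\sin\alpha\ge4\sqrt2\cdot\frac{11}{17}>\frac{10}3\ge2j/h\). For \(r=5\) the
pair is \((14,9)\), and \eqref{eq:exacttest} reads
\(9\sin(\pi/14)>2\cos(\pi/7)\). This is true because the left side is at least
\(27/14>1.9\) and the right side is less than \(1.81\). For \(r=4\) the pair is
\((11,7)\).
\item If \(m=2\) and \(j=r\), then \((n,k)=(3r,2r)\).\qedhere
\end{itemize}
\end{proof}

\begin{lemma}[Lengths above \(2k\)]\label{lem:long}
The following pairs are invalid:
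\begin{enumerate}
\item \((3k+2,k)\) for \(k\ge3\), and \((13,5)\), \((15,6)\), \((18,7)\),
\((20,8)\), \((21,9)\), \((25,10)\), \((21,4)\), \((22,3)\);
\item \((4k+1,k)\) for \(k\ge5\);
\item \((3k+1,k)\) for \(k\ge9\).
\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, use the following modes.
\[
\begin{array}{c|ccccccccc}
n&3k+2&13&15&18&20&21&25&21&22\\
k&k&5&6&7&8&9&10&4&3\\ \hline
m&4&3&3&3&3&5&3&6&8\\
j&k-2&2&3&3&4&3&5&3&2\\
h&k-2&3&3&6&6&5&9&3&2
\end{array}
\]
Every column has \(0<j\le h\) and \(km>n\). By \eqref{eq:chord},
\(k\sin\alpha>2\), and \eqref{eq:test} holds.

For item 2, take \(m=5\), so that \(j=k-1\) and \(h=2k-7\). Then \(m<n/4\) and
\(km>n\), so \(k\sin\alpha>2\sqrt2>8/3\ge2j/h\).

For item 3 with \(k\ge10\), take \(m=4\), so that \(j=k-1\) and \(h=k-5\). Then
\(m<n/6\), so \(k\sin\alpha\ge120/31>18/5\ge2j/h\). The remaining pair
\((28,9)\) is invalid by Lemma~\ref{lem:prop}, because \((14,9)\) is invalid by
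Lemma~\ref{lem:short}.
\end{proof}

\subsection{Second Variation at the Comb}
\label{subsec:comb}

From here until the proof of Theorem~\ref{thm:main}, let \(n=ag\) and \(k=bg\),
where \(g\ge2\) and
\begin{equation}\label{eq:ab}
\text{either}\quad b=1,\ a\ge3,\qquad\text{or}\quad(a,b)=(3,2).
\end{equation}
A \emph{class} is a residue class of indices modulo \(g\). A vector is
\emph{periodic} if it is constant on every class. The comb is the vector \(v\)
with \(v_i=1/b\) for \(g\mid i\) and \(v_i=0\) otherwise. It satisfies
\(Dv=D^{\mathsf T}v=\mathbf 1\), and therefore
\begin{equation}\label{eq:combexp}
S_{n,k}(v+\varepsilon\xi)
=\frac nk+\varepsilon^2Q(\xi)+\varepsilon^3K(\xi)+O(\varepsilon^4),
\end{equation}
where, with \(\sigma=D\xi\),
\[
Q(\xi)=\sum_i v_i\sigma_i^2-\sum_i\xi_i\sigma_i,\qquad
K(\xi)=\sum_i\xi_i\sigma_i^2-\sum_i v_i\sigma_i^3.
\]

\begin{lemma}[Comb spectrum]\label{lem:spectrum}
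Assume \eqref{eq:ab}.
\begin{enumerate}
\item If \((g-1)(a-2)>4\), then \((n,k)\) is invalid.
\item If \((g-1)(a-2)\le4\), then \(Q\) is positive semidefinite.
\item Suppose that \((g-1)(a-2)=4\). Put \(\rho=e^{2\pi\ii/(g+1)}\), and let
\(\zeta\) be the \(a\)th root of unity with \(\zeta^b=e^{2\pi\ii/a}\). Every
real zero of \(Q\) has the form \(p+\re(B\xi^*)\) with \(p\) periodic and
\(B\in\C\). Here \(\xi^*_{i+g}=\zeta\xi^*_i\), and \(\sigma^*=D\xi^*\)
satisfies
\[
\sigma^*_l=A+\rho^l\qquad(0\le l\le g),
\]
with the constant \(A\) determined by \(\sigma^*_g=\zeta\sigma^*_0\).
\end{enumerate}
\end{lemma}

\begin{proof}
Extend \(Q\) to a Hermitian form on \(\C^n\). It is invariant under the shift
by \(g\). Hence the spaces
\[
V_\zeta=\{\xi:\xi_{i+g}=\zeta\xi_i\text{ for all }i\},\qquad\zeta^a=1,
\]
are mutually \(Q\)-orthogonal. On \(V_1\), the vector \(\sigma\) is a constant
\(\kappa\) and \(\sum_i\xi_i=a\kappa/b\), so \(Q\) vanishes. Thus adding a
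periodic vector to \(\xi\) does not change \(Q(\xi)\).

Let \(\zeta\ne1\) and \(\eta=\zeta^b\), so that \(\eta\ne1\). On \(V_\zeta\) we
have
\begin{equation}\label{eq:diff}
\sigma_i-\sigma_{i-1}=\xi_{i+k}-\xi_i=(\eta-1)\xi_i,
\end{equation}
so \(D\) is a bijection of \(V_\zeta\). After complex conjugation we may write
\(\eta=-e^{-2\ii\psi}\) with
\[
0\le\psi\le\psi_0:=\frac\pi2-\frac\pi a.
\]
The value \(\psi_0\) occurs for \(\eta=e^{2\pi\ii/a}\). The inequality
\((g-1)(a-2)\le4\) is equivalent to \((g+1)\psi_0\le\pi\), and the cases of
equality correspond.

Put \(\sigma_l=e^{\ii l\psi}z_l\) for \(0\le l\le g\). The variables
\(z_0,\ldots,z_{g-1}\) are free, and \(z_g=\zeta e^{-\ii g\psi}z_0\). From
\eqref{eq:diff} and \(1/(\eta-1)=-e^{\ii\psi}/(2\cos\psi)\) we obtain
\begin{equation}\label{eq:tri}
\frac{2\cos\psi}{a}\,Q
=\frac{2\cos\psi}{b}|z_0|^2
+\sum_{l=1}^g\bigl(\cos\psi\,|z_l|^2-\re(\bar z_lz_{l-1})\bigr).
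\end{equation}
On the subspace \(z_0=0\), the right side is a tridiagonal form with least
eigenvalue \(\cos\psi-\cos(\pi/g)\). So \(Q\) takes negative values if
\(g\psi>\pi\). If \(g\psi=\pi\), take \(z_l=\sin l\psi\) for \(0<l<g\). The
right side of \eqref{eq:tri} is then
\(-\sin\psi\,\re((1-\zeta)z_0)+O(|z_0|^2)\), which is negative for a suitable
small \(z_0\).

Now let \(g\psi<\pi\). When \(\psi=0\), the quotients of sines below are read
as limits. For fixed \(z_0\), the form has the unique minimizer
\begin{equation}\label{eq:zmin}
z_l=\frac{z_0\sin((g-l)\psi)+z_g\sin l\psi}{\sin g\psi},
\end{equation}
which solves \(z_{l-1}+z_{l+1}=2z_l\cos\psi\) for \(0<l<g\). At this point the
sum in \eqref{eq:tri} reduces to the boundary terms
\[
\tfrac12\re\bigl(\bar z_0(z_0\cos\psi-z_1)+\bar z_g(z_g\cos\psi-z_{g-1})\bigr).
\]
The minimum of the right side of \eqref{eq:tri} is therefore \(R|z_0|^2\),
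where
\[
R=\frac{2\cos\psi}b
+\frac{\sin\psi}{\sin g\psi}\bigl(\cos g\psi-\re(\zeta e^{-\ii g\psi})\bigr).
\]
If \(b=1\), then \(\zeta=\eta\), and the last bracket equals
\(2\cos\psi\cos((g+1)\psi)\). If \((a,b)=(3,2)\), then \(\psi=\pi/6\) and
\(\zeta=e^{-2\pi\ii/3}\), and the bracket equals \(\sqrt3\sin((g+2)\psi)\). In
both cases
\[
R=2\cos^2\psi\,\frac{\sin((g+1)\psi)}{\sin g\psi}.
\]

It follows that \(Q\) is positive definite on \(V_\zeta\) when
\((g+1)\psi<\pi\), and takes negative values when \((g+1)\psi>\pi\). When
\((g+1)\psi=\pi\), it is semidefinite with the one-dimensional kernel
\eqref{eq:zmin}. On this kernel, \(\sigma_l\) is a linear combination of \(1\)
and \(e^{2\ii l\psi}=\rho^l\). For a nonzero kernel vector the coefficient of
\(\rho^l\) is nonzero, because \(\sigma_g=\zeta\sigma_0\). This proves items 2
and 3.

In the situation of item 1, there is a real \(\xi\) with \(Q(\xi)<0\). Adding a
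constant makes \(\xi\) positive without changing \(Q(\xi)\). By
\eqref{eq:combexp}, \(v+\varepsilon\xi\) is a counterexample for small
\(\varepsilon>0\).
\end{proof}

\section{Verification of the Sporadic Pairs}
\label{sec:verification}

For \(k\ge3\), the equation \((g-1)(a-2)=4\) singles out three pairs. The
second variation at the comb is degenerate for each of them.

\begin{proposition}[The three borderline pairs]\label{prop:three}
The pairs \((12,3)\), \((15,5)\) and \((15,10)\) are valid.
\end{proposition}

In Sections~\ref{subsec:full} and~\ref{subsec:zeros}, \((n,k)\) is one of these
pairs. Thus \((a,b,g)\) is \((4,1,3)\), \((3,1,5)\) or \((3,2,5)\).

\subsection{Minimizers That Are Positive on a Class}
\label{subsec:full}

\begin{lemma}[First-order conditions]\label{lem:kkt}
The function \(S_{n,k}\) attains its infimum on the set of admissible vectors.
For a minimizer \(x\), put
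\[
y_i=\frac{x_i}{s_i^2},\qquad t_i=y_{i-1}+\cdots+y_{i-k}.
\]
Then \(t_i\le1/s_i\) for all \(i\), with equality whenever \(x_i>0\).
\end{lemma}

\begin{proof}
Take a minimizing sequence with \(\sum_i x_i=1\), and pass to a limit \(x\).
The sums along the sequence are bounded by some \(M\), so the limit satisfies
\(x_i\le Ms_i\) for all \(i\). If \(s_i=0\), then \(x_i=0\), and hence
\(s_{i-1}=0\). Repeating this would give \(x=0\). So \(x\) is admissible and is
a minimizer. The last assertion follows from
\(\partial S_{n,k}/\partial x_i=1/s_i-t_i\).
\end{proof}

\begin{lemma}[Third variation]\label{lem:cubic}
If \(\xi\in\R_{\ge0}^n\) is not periodic and \(Q(\xi)=0\), then \(K(\xi)>0\).
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:spectrum} and homogeneity, we may write \(\xi=p+w\) with
\(p\) periodic, \(w=\re(B\xi^*)\) and \(|B|=1\). Then
\(D\xi=\kappa\mathbf 1+\tau\), where
\[
\kappa=b(p_0+\cdots+p_{g-1}),\qquad\tau=\re(B\sigma^*).
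\]
Both \(w\) and \(\tau\) have sum zero on each class. Also \(Q(w)=0\) gives
\(\sum_i w_i\tau_i=\sum_i v_i\tau_i^2\). Expanding \(K\), we find
\[
K(\xi)=\sum_i p_i\tau_i^2-\kappa\sum_i v_i\tau_i^2+K(w).
\]
Since \(\zeta^2\ne1\), the sum of \(\tau_i^2\) over the class of \(l\) is
\(\frac a2|\sigma^*_l|^2\). Hence
\begin{equation}\label{eq:K}
K(\xi)=\frac a2\sum_{l=1}^{g-1}p_l\bigl(|\sigma^*_l|^2-|\sigma^*_0|^2\bigr)+K(w).
\end{equation}
The relation \(\sigma^*_g=\zeta\sigma^*_0\) and \eqref{eq:diff} give
\[
\sigma^*_0=\frac{\bar\rho-1}{\zeta-1},\qquad
\xi^*_l=\frac{1-\bar\rho}{\zeta^b-1}\,\rho^l\quad(1\le l\le g).
\]
For \(a\in\{3,4\}\), the class of \(l\) contains an index \(i\) with
\(w_i\le-|\xi^*_l|/2\). As \(\xi\ge0\), we get \(p_l\ge|\xi^*_l|/2>0\).

Let \(a=4\). Then \(\rho=\zeta=\ii\) and \(\sigma^*_l=\ii-1+\ii^l\). So
\(|\sigma^*_0|^2=1\) and \(|\sigma^*_1|^2=|\sigma^*_2|^2=5\). The shift by
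\(2g\) preserves the cubic form \(K\) and sends \(w\) to \(-w\), so \(K(w)=0\).
Thus \eqref{eq:K} is positive.

Let \(a=3\). Then \(\sigma^*_0,\ldots,\sigma^*_5\) are the consecutive vertices
of a regular hexagon of side \(1\), and
\(|\sigma^*_0|=|\sigma^*_5|=|\xi^*_l|=1/\sqrt3\). Each of
\(\sigma^*_1,\ldots,\sigma^*_4\) is at distance at least \(\sqrt3\) from one of
\(\sigma^*_0,\sigma^*_5\), so it has modulus at least \(2/\sqrt3\). The first
term of \eqref{eq:K} is therefore at least
\(\frac32\cdot4\cdot\frac1{2\sqrt3}=\sqrt3\). Summation over each class gives
\[
K(w)=\frac34\re\Bigl[B^3\Bigl(\sum_{l=1}^5\xi^*_l(\sigma^*_l)^2
-\frac{(\sigma^*_0)^3}{b}\Bigr)\Bigr].
\]
Because \(\sum_{l=0}^5\rho^l(A+\rho^l)^2=0\), the inner sum has modulus
\(|\sigma^*_0|^2/\sqrt3\). Hence \(|K(w)|\le1/(2\sqrt3)\), and \eqref{eq:K} is
again positive.
\end{proof}

The next lemma turns this local information at the comb into a statement about
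minimizers that may be far from it.

\begin{lemma}[Comparison with the comb]\label{lem:fullclass}
If a minimizer \(x\) is positive on some class, then \(S_{n,k}(x)=n/k\).
\end{lemma}

\begin{proof}
Rotate the indices so that this class is the support of \(v\). Since
\(Dv=\mathbf 1\), for small \(\varepsilon>0\) we have
\[
S_{n,k}(x+\varepsilon v)=\sum_i\frac{x_i+\varepsilon v_i}{s_i+\varepsilon}
=S_{n,k}(x)+\sum_{r\ge1}(-1)^{r-1}\varepsilon^r
\sum_i\Bigl(\frac{v_i}{s_i^r}-\frac{y_i}{s_i^{r-1}}\Bigr).
\]
Only indices with \(x_i>0\) contribute to the inner sums. By
Lemma~\ref{lem:kkt}, we may therefore replace \(1/s_i\) by \(t_i\) in them. The
coefficient of \(\varepsilon\) becomes \(\sum_i v_it_i-\sum_i y_i=0\). Put
\(\xi_i=y_{-i}\). Then \((D\xi)_i=t_{-i}\) and \(v_{-i}=v_i\), so
\[
S_{n,k}(x+\varepsilon v)
=S_{n,k}(x)-\varepsilon^2Q(\xi)-\varepsilon^3K(\xi)+O(\varepsilon^4).
\]
The form \(Q\) is positive semidefinite and \(x\) is a minimizer. Hence
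\(Q(\xi)=0\) and \(K(\xi)\le0\). By Lemma~\ref{lem:cubic}, \(\xi\) is periodic,
and so is \(y\). Thus every \(t_i\) equals \((k/n)\sum_l y_l\), and
\[
S_{n,k}(x)=\sum_i y_is_i=\sum_i\frac{y_i}{t_i}=\frac nk.\qedhere
\]
\end{proof}

\subsection{Minimizers with a Zero in Every Class}
\label{subsec:zeros}

\begin{lemma}[Zero patterns]\label{lem:patterns}
Let \(x\) be a minimizer whose zero set \(Z=\{i:x_i=0\}\) meets every class.
After a rotation of the indices, \(Z\) contains
\begin{enumerate}
\item \(\{0,2,7\}\), if \((n,k)=(12,3)\);
\item \(\{0,3,7,11,14\}\), if \((n,k)=(15,5)\);
\item \(\{0,3,6,9,12\}\), \(\{0,1,2,3,9\}\) or \(\{0,1,2,8,9\}\), if
\((n,k)=(15,10)\).
\end{enumerate}
\end{lemma}

\begin{proof}
We first prove two implications:
\begin{equation}\label{eq:rules}
x_{i-1}=0<x_i\ \Longrightarrow\ x_{i+k}>0,\qquad\quad
x_{i+1}=0<x_i\ \Longrightarrow\ x_{i-k}>0.
\end{equation}
In the first case \(t_{i-1}\ge t_i\). Lemma~\ref{lem:kkt} gives
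\(1/s_{i-1}\ge t_{i-1}\ge t_i=1/s_i\), so \(x_{i+k}-x_i=s_i-s_{i-1}\ge0\). In
the second case \(s_{i+1}\ge s_i\). Then \(t_{i+1}\le1/s_{i+1}\le1/s_i=t_i\),
so \(y_{i-k}-y_i=t_i-t_{i+1}\ge0\). This proves \eqref{eq:rules}. Consequently
\begin{equation}\label{eq:pair}
z,\ z+k+1\in Z\quad\Longrightarrow\quad z+1,\ z+k\in Z.
\end{equation}
Also, \(Z\) contains no \(k\) consecutive indices, because \(x\) is admissible.

Let \((n,k)=(12,3)\), and suppose that \(0,4\in Z\). Then \(1,3\in Z\) by
\eqref{eq:pair}. A zero at \(2\), \(5\) or \(11\) would give three consecutive
zeros, and a zero at \(8\) would force one at \(5\). So \(Z\) misses a class, a
contradiction. By rotation, no two zeros differ by \(4\). Now choose one zero
in each class. The three cyclic differences between the zeros of consecutive
classes lie in \(\{1,7,10\}\) and add up to \(0\) modulo \(12\). Up to cyclic
order they are \((1,1,10)\) or \((7,7,10)\). The first gives three consecutive
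zeros, and the second gives a rotation of \(\{0,2,7\}\).

Let \(n=15\). Some positive entry follows a zero. By \eqref{eq:rules}, its
class contains two positive entries, and hence exactly one zero \(z_0\). For
every \(z\in Z\), the next class is \(\{z+1,z+1-k,z+1+k\}\), and it contains a
zero. By \eqref{eq:pair}, at least one of \(z+1\) and \(z+1-k\) is a zero.
Start at \(z_0\) and take five such steps. We arrive at a zero in the class of
\(z_0\), which must be \(z_0\). If \(N\) of the steps equal \(1-k\), then
\(5-Nk\equiv0\pmod{15}\).

For \(k=5\) this gives \(N\in\{1,4\}\). The value \(N=1\) produces five
consecutive zeros, and \(N=4\) produces a rotation of \(\{0,11,7,3,14\}\). For
\(k=10\) we have \(1-k\equiv6\) and \(N\in\{2,5\}\). Up to cyclic order, the
steps are \((6,6,6,6,6)\), \((1,1,1,6,6)\) or \((1,1,6,1,6)\). These give the
three sets in item 3.
\end{proof}

\begin{lemma}[Block estimate]\label{lem:blocks}
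Let the support of an admissible vector \(x\) be contained in the union of
disjoint ordered blocks \(I_1,\ldots,I_\mu\), with \(N\) indices in total. Put
\(Y_r=\sum_{i\in I_r}x_i\) and \(Y_{\mu+1}=Y_1\). For \(i\in I_r\), put
\[
\tilde s_i=Y_{r+1}+\sum_{l\in I_r,\ l\text{ after }i}x_l.
\]
Assume that \(s_i\le\tilde s_i\) for all these \(i\), and put
\(c_i=x_i/\tilde s_i\). Then
\[
\prod_i(1+c_i)=\prod_{r=1}^\mu\frac{Y_r+Y_{r+1}}{Y_{r+1}}\ge2^\mu,\qquad
S_{n,k}(x)\ge\sum_i c_i\ge N\bigl(2^{\mu/N}-1\bigr).
\]
\end{lemma}

\begin{proof}
The hypothesis at the last index of \(I_r\) gives \(Y_{r+1}>0\). The product of
\((\tilde s_i+x_i)/\tilde s_i\) over \(I_r\) telescopes to
\((Y_r+Y_{r+1})/Y_{r+1}\), which is at least \(2\sqrt{Y_r/Y_{r+1}}\). The last
inequality is AM-GM for the \(N\) numbers \(1+c_i\).
\end{proof}

\begin{lemma}[The five faces]\label{lem:faces}
Inequality \eqref{eq:main} holds for every admissible \(x\) that vanishes on
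one of the sets listed for \((n,k)\) in Lemma~\ref{lem:patterns}.
\end{lemma}

\begin{proof}
For \((12,3)\), apply Lemma~\ref{lem:blocks} to the blocks
\(\{1\},\{3,4\},\{5,6\},\{8,9\},\{10,11\}\). It gives
\(S_{12,3}(x)\ge9(32^{1/9}-1)>4\), since \((13/9)^9<28\).

For \((15,5)\), use the blocks \(\{1,2\},\{4,5,6\},\{8,9,10\},\{12,13\}\). They
give \(S_{15,5}(x)\ge10(16^{1/10}-1)>3\), since \(1.3^{10}<14\).

For \((15,10)\), normalize \(\sum_i x_i=1\), so that
\begin{equation}\label{eq:complement}
s_i=1-(x_{i-4}+\cdots+x_i).
\end{equation}

Suppose first that \(x\) vanishes on \(\{0,3,6,9,12\}\). For \(r\) modulo
\(5\), put \(U_r=x_{3r+1}+x_{3r+2}\), and let \(E_l=\sum_r U_rU_{r+l}\). Then
\(E_0+2E_1+2E_2=1\) and
\[
0\le\Bigl|\sum_r U_re^{2\pi\ii r/5}\Bigr|^2
=E_0+\frac{\sqrt5-1}2E_1-\frac{\sqrt5+1}2E_2
\le E_0+\frac45E_1-\frac85E_2.
\]
Using \eqref{eq:complement} and
\(x_{3r+1}^2+x_{3r+1}x_{3r+2}+x_{3r+2}^2\ge\frac34U_r^2\), we get
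\[
\sum_i x_is_i\le1-\frac34E_0-E_1
=\frac23-\frac{5E_0+4E_1-8E_2}{12}\le\frac23.
\]
Now \eqref{eq:cs} gives \(S_{15,10}(x)\ge3/2\).

In the two remaining cases, the support lies in two blocks of five consecutive
indices. We also select three disjoint pairs \((i,i+4)\), each with one index
in each block:
\[
\begin{array}{c|c|c|c}
\text{zeros}&I_1&I_2&\text{selected pairs}\\ \hline
\{0,1,2,3,9\}&\{4,\ldots,8\}&\{10,\ldots,14\}&(6,10),\ (7,11),\ (8,12)\\
\{0,1,2,8,9\}&\{3,\ldots,7\}&\{10,\ldots,14\}&(6,10),\ (7,11),\ (14,3)
\end{array}
\]
By \eqref{eq:complement}, Lemma~\ref{lem:blocks} applies. Put
\(\ell_i=\log(1+c_i)\ge0\) and
\[
L=\sum_i\ell_i=\log\frac1{Y_1Y_2}\ge\log4.
\]
If \(\min(Y_1,Y_2)\le1/3\), then \(S_{15,10}(x)\ge L\ge\log(9/2)>3/2\).

Otherwise \(1/3\le\tilde s_i\le1\) for all ten indices. For a selected pair
\((i,l)\), equation \eqref{eq:complement} gives \(s_l\le\tilde s_l-x_i\). Hence
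\[
\frac{x_l}{s_l}\ge c_l\Bigl(1+\frac{x_i}{\tilde s_l}\Bigr)
\ge c_l+\frac13c_ic_l.
\]
Since \(c_i\ge\ell_i+\ell_i^2/2+\ell_i^3/6\), it follows that
\[
S_{15,10}(x)\ge L+\frac12\sum_i\ell_i^2
+\frac13\sum_{(i,l)\text{ selected}}\ell_i\ell_l+\frac16\sum_i\ell_i^3.
\]
For each selected pair,
\(\frac12(\ell_i^2+\ell_l^2)+\frac13\ell_i\ell_l\ge\frac13(\ell_i+\ell_l)^2\).
There are three pairs and four unpaired indices. By Cauchy--Schwarz, the
quadratic terms therefore add up to at least
\(L^2/(3\cdot3+4\cdot2)=L^2/17\). Also \(\sum_i\ell_i^3\ge L^3/100\). As
\(L>1.386\), we obtain
\[
S_{15,10}(x)\ge L+\frac{L^2}{17}+\frac{L^3}{600}
>1.386+0.112+0.004>\frac32.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
Let \(x\) be a minimizer, which exists by Lemma~\ref{lem:kkt}. If \(x\) is
positive on some class, then \(S_{n,k}(x)=n/k\) by Lemma~\ref{lem:fullclass}.
Otherwise Lemmas~\ref{lem:patterns} and~\ref{lem:faces} give
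\(S_{n,k}(x)\ge n/k\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The pairs in items 1 and 2 are valid by Lemma~\ref{lem:diananda}.
Proposition~\ref{prop:three} covers \((12,3)\), \((15,5)\) and \((15,10)\). By
Lemma~\ref{lem:prop}, a counterexample for \((9,3)\) would give one for
\((12,3)\), and a counterexample for \((12,4)\) would give one for \((15,5)\).
So all pairs in item 3 are valid.

For the converse, fix \(k\ge3\). By Lemma~\ref{lem:prop}, if a length \(n\) is
invalid, then so is every larger length congruent to \(n\) modulo \(k\). We go
through the residues.

\emph{Residue \(0\).} By Lemma~\ref{lem:spectrum}, \((qk,k)\) is invalid when
\((k-1)(q-2)>4\). This leaves \(n=2k\) and the pairs \((9,3)\), \((12,3)\),
\((12,4)\) and \((15,5)\).

\emph{Residue \(1\).} By Lemma~\ref{lem:long}, the length \(3k+1\) is invalid
for \(k\ge9\), and \(4k+1\) is invalid for \(5\le k\le8\). So are \(21\) for
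\(k=4\) and \(22\) for \(k=3\). The smaller lengths are \(k+1\), \(2k+1\), and
those of the ten pairs in \(\mathcal E\setminus\{(11,7)\}\).

\emph{Residue \(2\).} The length \(3k+2\) is invalid by Lemma~\ref{lem:long}.
This leaves \(k+2\) and \(2k+2\).

\emph{Residues \(3,\ldots,k-1\).} The smallest length \(n>k\) with such a
residue satisfies \(k+3\le n\le2k-1\). The pairs \((3r,2r)\) with \(r\ge6\) are
invalid by Lemma~\ref{lem:spectrum}. By Lemma~\ref{lem:short}, the smallest
length is therefore invalid unless the pair is
\[
(8,5),\quad(9,6),\quad(11,7),\quad(12,8),\quad(12,9)\quad\text{or}\quad(15,10).
\]
In these six cases the next pair \((n+k,k)\) is \((13,5)\), \((15,6)\),
\((18,7)\), \((20,8)\), \((21,9)\) or \((25,10)\). Each is invalid by
Lemma~\ref{lem:long}.

Hence every pair outside \(\mathcal E\) and outside items 1--3 is invalid.
\end{proof}

Corollary~\ref{cor:platonic} follows because its condition is equivalent to
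\((k-1)(q-2)\le4\). For \(k\ge3\), Theorem~\ref{thm:main} shows that these are
exactly the valid pairs \((qk,k)\). For \(k=2\) the condition reads
\(n\le12\), which is the known range for even \(n\)
\cite{SearcyTroesch,BushellMcLeod}.

\section{Limitations}

The eleven pairs in \(\mathcal E\) are not decided here, so the classification
is incomplete for \(3\le k\le8\). These pairs are coprime, so there is no comb
on the boundary of the orthant, and the argument of Lemma~\ref{lem:fullclass}
does not reach minimizers with a zero coordinate. Each of them is a single
polynomial inequality in at most \(25\) variables, and thus a candidate for
exact certificates of the kind used in \cite{GQCF,XuYu,GQCFG}. If all eleven
are valid, then by Lemma~\ref{lem:prop} it would suffice to prove the six pairs
\((19,3)\), \((17,4)\), \((16,5)\), \((19,6)\), \((22,7)\) and \((25,8)\). We
do not compute the infimum of \(S_{n,k}\) for the invalid pairs, and the
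classification for \(k=2\) is quoted from the literature.

\end{document}
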